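# Recovering a distribution from its Gaussian trimmed log-likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gaussian log-likelihood of a distribution $P$, as a function of the parameters $(\mu,\Sigma)$, retains only the mean and the covariance of $P$. Brécheteau extended its trimmed version to arbitrary distributions, for the purpose of shape inference. We ask what this trimmed function retains, for one fixed mass parameter $h$.

At $h=1/2$ it determines every distribution on $\mathbb R^d$ that is not carried by a line, with no regularity or moment assumption. No other value of $h$ has this property. For every $h\in(0,1)$, we describe exactly which non-collinear distributions with finite moments share the same function. Below $1/2$, they can only exchange mass between atoms of mass at least $h$. Above $1/2$, they can only differ inside a region of half-space depth $1-h$. The same description holds if the covariance parameter is confined to an arbitrarily small open set, or if one observes only the means and covariances of nearest neighbours.

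The proof combines a rigidity property of Hessians of convex functions, a Gauss law for the distance-to-measure, and Liouville's theorem.

## 1 Introduction

Let $P$ be a probability distribution on $\mathbb R^d$, such as the law of noisy observations of a shape $\mathcal M$. Robust methods in Topological Data Analysis replace $P$ by a function and read the geometry of $\mathcal M$ on its level sets. The standard choice is the distance-to-measure (DTM) of Chazal, Cohen-Steiner and Mérigot [4]. In [1], Brécheteau observed that the DTM is the isotropic case of the Gaussian trimmed log-likelihood [10]. She defined the latter for any distribution and called it the trimmed log-likelihood-to-measure (TLM). Its sparse approximation, the $m$-PLM, describes $\mathcal M$ by $m$ ellipsoids; see also [3].

It is natural to ask what is lost when $P$ is replaced by its TLM, before any sparse approximation is made. Without trimming, only two moments survive. Trimming is designed to ignore part of the data, so one might expect a further loss. We show that trimming half of the mass loses nothing, and we identify what is lost at the other levels.

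The recovery results of [1] concern Gaussian distributions and polygonal lines. For the DTM with exponent one, Brécheteau proved in [2, Propositions 6 and 7] that the family of all mass parameters determines $P$. She also proved there that one small mass parameter distinguishes uniform distributions on regular open sets. Likewise, Koshevoy and Mosler [8] recover a distribution from its zonoid regions at all levels. The TLM describes part of a single such region, for the image of $P$ under $y\mapsto(y,yy^T)$. Even the use of all levels does not guarantee identification: Nagy [9] showed that Tukey's half-space depth [12] does not determine the distribution.

Our result is also a statement about local principal component analysis. Díaz Martínez, Mémoli and Mio [5] recover $P$ from covariance fields built with a Gaussian kernel, which are linear in $P$. Here the window at $x$ is the ball of $P$-mass $h$. Its radius depends on $P$ and is not observed, so the problem is nonlinear. Most of our work consists in recovering this radius. As far as we know, the question has not been considered before, either for the TLM or for these nearest-neighbour fields.

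Section 2 relates the TLM to local means and covariances. Section 3 states the classification, derives its consequences and gives the steps of the proof. Section 4 contains examples on the role of the assumptions. The longer proofs are in Sections A to E.

## 2 The trimmed log-likelihood and its local moments

Throughout, $h\in(0,1)$ is fixed and $d\ge2$, unless otherwise stated. We write $Qf$ for the integral of $f$ against $Q$, with $y$ as the integration variable. We write $Q\preccurlyeq P$ when $Q$ is a sub-measure of $P$, and $P\wedge P'$ for the largest common sub-measure of $P$ and $P'$. Open and closed Euclidean balls are denoted by $B(x,r)$ and $\bar B(x,r)$. "Finite moments" means finite moments of every order.

### 2.1 Definitions

Let $\Xi$ be the set of positive definite matrices and $\Theta=\mathbb R^d\times\Xi$. As in [1], put $\|y\|_\Sigma=y^T\Sigma^{-1}y$. Let $\mathcal S_h(P)$ be the set of measures $\nu\preccurlyeq P$ of mass $h$. The TLM is the function on $\Theta$ given by
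$$
L_{P,h}(\mu,\Sigma)=-\frac12\log\det(2\pi\Sigma)-\frac1{2h}\min_{\nu\in\mathcal S_h(P)}\nu\|y-\mu\|_\Sigma. \tag{1}
$$
For an $n$-sample and $h=k/n$, it is the average of the $k$ largest Gaussian log-densities.

Let $q=\|\cdot-\mu\|_\Sigma$, and let $s$ satisfy $P(q<s)\le h\le P(q\le s)$. A measure $\nu\in\mathcal S_h(P)$ attains the minimum in (1) if and only if
$$
P|_{\{q<s\}}\preccurlyeq\nu\preccurlyeq P|_{\{q\le s\}}. \tag{2}
$$
Indeed, (2) is the equality case of $\nu(s-q)\le P(s-q)_+$.

A minimiser for $(\mu,\Sigma)=(x,I_d)$ is called a *trimming at $x$* and denoted by $\nu_x$. A number $r\ge0$ is an *$h$-radius at $x$* if $P(B(x,r))\le h\le P(\bar B(x,r))$. The $h$-radii at $x$ form a compact interval. Its left endpoint $r(x)$ is a 1-Lipschitz function of $x$. It vanishes exactly at the *heavy atoms*, that is, the points of mass at least $h$.

The DTM is defined by $h\,\mathrm d_{P,h}^2(x)=\nu_x|y-x|^2$. It also vanishes exactly at the heavy atoms. We work with the convex function
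$$
F(x)=\frac h2\left(|x|^2-\mathrm d_{P,h}^2(x)\right)=\max_{\nu\in\mathcal S_h(P)}\nu\left(\langle x,y\rangle-\tfrac12|y|^2\right). \tag{3}
$$

### 2.2 Local means and covariances

The first lemma differentiates integrals over a moving ball, for an arbitrary distribution.

**Lemma 1.** *Let $d\ge1$, and let $R$ be a Lipschitz function such that $R(x)$ is an $h$-radius at every $x$. Set*
$$
t(x)=\tfrac12\left(R(x)^2-|x|^2\right),\qquad g_x(y)=\tfrac12\left(R(x)^2-|x-y|^2\right)=t(x)+\langle x,y\rangle-\tfrac12|y|^2 .
$$
*For almost every $x$, the trimming $\nu_x$ is unique. For every polynomial $f$, the function $x\mapsto\nu_x(fg_x)$ is locally Lipschitz, and almost everywhere*
$$
\nabla\big[\nu_x(fg_x)\big]=\nu_x(f)\,\nabla t(x)+\nu_x(fy). \tag{4}
$$

*Proof.* Fix $y$. The locally Lipschitz function $x\mapsto g_x(y)$ has gradient $\nabla t(x)+y$, and this gradient vanishes almost everywhere on the zero set of the function. By Fubini's theorem, for almost every $x$, the restriction of $P$ to the sphere $\{g_x=0\}$ is carried by the single point $-\nabla t(x)$. Uniqueness follows from (2).

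By (2) again, $\nu_x(fg_x)=P\big(f\,(g_x)_+\big)$. When $x$ stays in a compact set, the integrand is supported in a fixed compact set. So this function is locally Lipschitz, with weak gradient $P\big(f\,(\nabla t+y)\mathbb 1_{g_x>0}\big)$. For almost every $x$, the factor $\nabla t+y$ vanishes $P$-almost everywhere on the sphere, which gives (4). □

Define
$$
b(x)=\nu_x(y),\qquad S(x)=\nu_x(yy^T).
$$
These encode the mean and the covariance of $\nu_x/h$, which for a sample are those of the $k$ nearest neighbours of $x$. By (3), $b(x)$ is a subgradient of $F$ at $x$. Hence
$$
b=\nabla F\ \text{ a.e.},\qquad F(x)=\langle x,b(x)\rangle-\tfrac12\operatorname{tr}S(x). \tag{5}
$$
Objects attached to a second distribution $P'$ carry a prime. We say that $P$ and $P'$ have the *same local moments* if $b=b'$ and $S=S'$ Lebesgue-almost everywhere. In that case $F=F'$ by (5), so $P$ and $P'$ have the same heavy atoms.

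**Lemma 2.** *If $L_{P,h}=L_{P',h}$ on $\mathbb R^d\times\mathcal O$, where $\mathcal O$ is a neighbourhood of $I_d$, then $P$ and $P'$ have the same local moments.*

*Proof.* Taking $\Sigma=I_d$ gives $F=F'$, so $b=b'$ almost everywhere. Fix $x$ at which $\nu_x$ is unique, and put $M(\nu)=\nu\big((y-x)(y-x)^T\big)$. Let $E$ be a symmetric matrix. For small $\varepsilon>0$, let $\nu^\varepsilon$ be a minimiser in (1) for $P$, with $\mu=x$ and $\Sigma^{-1}=I_d+\varepsilon E$. The minima for $P$ and $P'$ agree, so
$$
\operatorname{tr}\big((I_d+\varepsilon E)M(\nu^\varepsilon)\big)\le\operatorname{tr}\big((I_d+\varepsilon E)M(\nu_x')\big).
$$
Moreover $\operatorname{tr}M(\nu^\varepsilon)\ge\operatorname{tr}M(\nu_x)=\operatorname{tr}M(\nu'_x)$. Therefore $\operatorname{tr}(EM(\nu^\varepsilon))\le\operatorname{tr}(EM(\nu_x'))$.

By (2), the measures $\nu^\varepsilon$ are carried by a fixed ball. Their weak limit points as $\varepsilon\to0$ are trimmings at $x$, hence equal to $\nu_x$. Thus $\operatorname{tr}(EM(\nu_x))\le\operatorname{tr}(EM(\nu'_x))$ for every $E$. This gives $M(\nu_x)=M(\nu_x')$, and so $S=S'$ almost everywhere. □

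## 3 Identification of the distribution

### 3.1 The classification

**Definition 3.** Let $K$ be the support of the signed measure $P'-P$. We say that $P$ and $P'$ are *$h$-equivalent* if one of the following conditions holds.

- **(a)** Every point of $K$ has $(P\wedge P')$-mass at least $h$.
- **(b)** Every closed half-space that meets $K$ has $(P\wedge P')$-mass at least $1-h$, and $(P'-P)f=0$ for every polynomial $f$ of degree at most two.

The first requirement in (b) makes $K$ compact, so the second is meaningful.

If $P\ne P'$, then $K$ contains two points and $P\wedge P'$ has mass less than one. Two distinct points lie in disjoint closed half-spaces. Consequently,
$$
\text{if }P\ne P',\quad\text{(a) forces }h<\tfrac12\quad\text{and (b) forces }h>\tfrac12. \tag{6}
$$

**Theorem 4.** *Let $P$ and $P'$ have finite moments, and assume that $P$ is not carried by a line. For every $h\in(0,1)$, the following are equivalent.*

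1. *$L_{P,h}=L_{P',h}$ on $\Theta$.*
2. *$L_{P,h}=L_{P',h}$ on $\mathbb R^d\times\mathcal O$, for some non-empty open set $\mathcal O\subset\Xi$.*
3. *$P$ and $P'$ have the same local moments.*
4. *$P$ and $P'$ are $h$-equivalent.*

*Proof.* See Section 3.3. □

When at most half of the mass is kept, the moment assumption can be dropped.

**Theorem 5.** *Let $h\le1/2$. Let $P$ and $P'$ be arbitrary probability distributions, with $P$ not carried by a line. Then $L_{P,h}=L_{P',h}$ on $\Theta$ if and only if* (a) *holds. In particular,*
$$
L_{P,1/2}=L_{P',1/2}\quad\Longrightarrow\quad P=P'.
$$

*Proof.* See Section E. □

### 3.2 Interpretation

Shape inference uses small values of $h$. In that regime the TLM never loses the shape.

**Corollary 6.** *Let $h\le1/2$, and let $P$ not be carried by a line. Among all probability distributions, $L_{P,h}$ determines the support of $P$. If no atom of $P$ has mass greater than $h$, it determines $P$.*

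*Proof.* Under (a), the distributions differ only at common atoms, so their supports agree. If these atoms have $P$-mass at most $h$, then $P'-P$ is non-negative, hence zero. □

In particular, for $1\le k\le n/2$, the trimmed likelihood function of $n$ distinct non-collinear points determines these points.

Robust estimation usually takes $h>1/2$. Let $T$ be the set of points $y$ such that every closed half-space containing $y$ has $P$-mass at least $1-h$. This is Tukey's region of depth $1-h$. It is compact and convex, and possibly empty.

**Corollary 7.** *Let $P$ and $P'$ have finite moments, and assume that $P$ gives no mass to hyperplanes. Then $L_{P,h}=L_{P',h}$ if and only if $P$ and $P'$ coincide outside $T$ and have the same mean and covariance. Hence $L_{P,h}$ determines $P$ among distributions with finite moments if and only if $P(T)=0$.*

*Proof.* Since $P$ has no atom, (a) means $P=P'$. Condition (b) implies $K\subset T$.

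Conversely, let $K\subset T$. A closed half-space meeting $K$ contains a closed half-space $H$ that meets $T$ and whose interior misses $T$. Then $(P\wedge P')(H)\ge P(\operatorname{int}H)=P(H)\ge1-h$. Theorem 4 gives the first claim.

If $P(T)=0$, agreement outside $T$ forces $P'=P$. If $P(T)>0$, the space $L^\infty(P|_T)$ is infinite-dimensional. It therefore contains some $\varphi\neq0$ orthogonal to the polynomials of degree at most two. Take $P'=(1+\varepsilon\varphi\mathbb 1_T)P$ with $\varepsilon$ small. □

For $\mathcal N(0,I_d)$ and $h>1/2$, the region $T$ is the centred ball whose radius is the $h$-quantile of $\mathcal N(0,1)$. The TLM thus records the tails exactly, and keeps only the moments of order at most two of the central part. If $P$ has a density on a sphere, every point of the sphere has depth zero. Then any amount of trimming, however small, determines $P$ in this class.

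The $m$-PLM stores finitely many numbers. Finitely many values of the TLM also suffice to locate $P$ in the Wasserstein distance $W_2$.

**Corollary 8.** *Let $P$ be carried by a compact set $\Omega$ but not by a line. Let $\mathcal O\subset\Xi$ be open and non-empty, and let $\varepsilon>0$. There are $\theta_1,\dots,\theta_m\in\mathbb R^d\times\mathcal O$ and $\delta>0$ such that, for every distribution $P'$ on $\Omega$,*
$$
\max_{i\le m}\left|L_{P,1/2}(\theta_i)-L_{P',1/2}(\theta_i)\right|\le\delta\quad\Longrightarrow\quad W_2(P,P')<\varepsilon .
$$

*Proof.* The stability theorem of [4] states that $\|\mathrm d_{P,h}-\mathrm d_{P',h}\|_\infty\le h^{-1/2}W_2(P,P')$. After a linear change of variables, it shows that $P'\mapsto L_{P',1/2}(\theta)$ is continuous for each $\theta$. The distributions on $\Omega$ with $W_2(P,P')\ge\varepsilon$ form a compact set. By Theorem 4 and (6), this set is covered by the open sets $\{P':|L_{P,1/2}(\theta)-L_{P',1/2}(\theta)|>\delta\}$, for $\theta\in\mathbb R^d\times\mathcal O$ and $\delta>0$. Take a finite subcover. □

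### 3.3 The method

The Hessian $D^2G$ of a convex function $G$ on $\mathbb R^d$ is a positive semidefinite matrix of measures. Let $Z(G)$ be its support. The complement of $Z(G)$ consists of the points near which $G$ is affine.

The first step recovers the squared radius on $Z(F)$, up to a constant. It is here that the covariances are needed.

**Proposition 9.** *If $P$ and $P'$ have the same local moments and $P$ is not carried by a line, then $r'^2-r^2$ is constant on $Z(F)$.*

*Proof.* See Section A. □

The constant is fixed by an identity linking the DTM and the radius. It is Gauss's law for the Newtonian field of the discarded mass. Let $\sigma_d$ be the area of the unit sphere of $\mathbb R^d$.

**Theorem 10.** *For every probability distribution without heavy atoms,*
$$
\int_{\mathbb R^d}\frac{\Delta F(\mathrm dx)}{r(x)^d}=(1-h)\,\sigma_d .
$$

*Proof.* See Section B. □

**Proposition 11.** *Under the assumptions of Proposition 9, $P$ and $P'$ have a common $h$-radius at every point.*

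*Proof.* See Section C. □

The last step shows that each moment of $\nu_x'-\nu_x$ is a bounded harmonic function of $x$, and therefore constant.

**Proposition 12.** *Assume that $P$ and $P'$ have the same local moments and a common $h$-radius at every point. Assume also that they have finite moments, or that $d=1$. Then they are $h$-equivalent.*

*Proof.* See Section D. □

*Proof of Theorem 4.* Statement 1 implies 2 trivially, and it implies 3 by Lemma 2. Statement 3 implies 4 by Propositions 11 and 12.

Under statement 2, an invertible linear change of variables brings $I_d$ into $\mathcal O$. By Lemma 2 and the previous implication, the transformed distributions are $h$-equivalent. Definition 3 is invariant under this change, so 4 holds.

It remains to show that 4 implies 1. This part uses neither moments nor non-collinearity. Under (a), a measure of mass $h$ is a sub-measure of $P$ exactly when it is a sub-measure of $P'$. So the minima in (1) agree.

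Assume (b), with $K\neq\emptyset$. Put $Q=P\wedge P'$ and $q=\|\cdot-\mu\|_\Sigma$, and let $y_0$ maximise $q$ on $K$. By convexity, $\{q\ge q(y_0)\}$ contains a closed half-space through $y_0$, so its $Q$-mass is at least $1-h$. Hence there are $s\ge q(y_0)$ and a measure $\lambda$ of mass $1-h$ with
$$
Q|_{\{q>s\}}\preccurlyeq\lambda\preccurlyeq Q|_{\{q\ge s\}}.
$$
On $\{q>s\}$ we have $P=P'=Q$. By (2), $P-\lambda$ and $P'-\lambda$ are minimisers for $P$ and $P'$ respectively. The two minima differ by $(P'-P)q=0$. □

## 4 Some illustrations of the assumptions

**Example 13 (the level $1/2$).** For $h>1/2$, Corollary 7 shows that a Gaussian distribution is not determined by its TLM. For $h<1/2$, put $\eta=1/2-h$. Give three non-collinear points the masses $(h+\eta,h,\eta)$ under $P$ and $(h,h+\eta,\eta)$ under $P'$. Then (a) holds. So $1/2$ is the only level at which every non-collinear distribution is determined.

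**Example 14 (lines must be excluded).** Let $h=1/2$. On a line identified with $\mathbb R$, take
$$
(c_i)=(-2,-1,1,2),\qquad(p_i)=\tfrac18(1+\varepsilon,\,1-2\varepsilon,\,1+2\varepsilon,\,1-\varepsilon),\qquad r_i=1/p_i,
$$
and $P_\varepsilon=\sum_ip_i(\delta_{c_i-r_i}+\delta_{c_i+r_i})$.

For small $|\varepsilon|$, we have $|r_i-r_j|\le|c_i-c_j|\le r_i+r_j$. Hence $\big||x-c_i|-r_i\big|\le|x-c_j|+r_j$ for all $x,i,j$. So keeping the nearer atom of each pair is a trimming at $x$, and
$$
\tfrac12\,\mathrm d^2_{P_\varepsilon,1/2}(x)=\sum_ip_i\big(|x-c_i|-r_i\big)^2=\frac{x^2}2+\frac54-2\sum_i|x-c_i|+\sum_i\frac1{p_i}.
$$
This expression is even in $\varepsilon$. On the line, each function $\|\cdot-\mu\|_\Sigma$ has the form $\alpha(y-x)^2+\beta$ with $\alpha>0$. So for small $\varepsilon\ne0$, the distinct distributions $P_\varepsilon$ and $P_{-\varepsilon}$ have the same TLM.

**Example 15 (the covariance parameter must vary).** Let $P$ be a distribution with mean zero on the unit sphere, and let $h=1/2$. The map $\nu\mapsto P-\nu$ preserves $\mathcal S_h(P)$ and reverses first moments. This is the familiar symmetry of floating bodies at density $1/2$; see [7] for background. By (3), $P$ and its image under $y\mapsto-y$ have the same TLM on isotropic matrices. They are distinct if, for instance, $P$ is uniform on the vertices of an equilateral triangle.

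**Example 16 (finitely many moments do not suffice in Theorem 4).** Let $h>1/2$ and $n\ge5$, and identify $\mathbb R^2$ with $\mathbb C$. Let $P$ have density proportional to $(1+|z|)^{-n}$, and define $a>0$ by $P(\operatorname{Re}z\ge a)=1-h$. For small $\varepsilon>0$,
$$
P'=P+\varepsilon\operatorname{Re}(z^{-n})\,\mathbb 1_{|z|>a}\,\mathrm{Leb}
$$
is a probability distribution. Both distributions have moments of all orders less than $n-2$. They are not $h$-equivalent, because $K$ is unbounded.

A solid ellipse $E$ of $P$-mass $h$ contains $B(0,a)$, since otherwise it would miss a half-plane of mass greater than $1-h$. Let $j+k\le2$. By Stokes' formula, $\int_{E\setminus B(0,a)}z^{j-n}\bar z^k$ is a combination of the integrals $\oint z^{j-n}\bar z^{k+1}\,\mathrm dz$ over the two boundary curves.

Each curve can be written $z=c+\alpha\zeta+\beta/\zeta$, with $|\zeta|=1$ and $|\beta|<|\alpha|$. On it, $\bar z=\bar c+\bar\alpha/\zeta+\bar\beta\zeta$. The parametrisation sends $|\zeta|>1$ outside the curve, where $z\ne0$. So the integrand extends holomorphically to $|\zeta|>1$, where it is $O(|\zeta|^{-2})$. Both contour integrals vanish.

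It follows that $P$ and $P'$ give the same integral over $E$ to every polynomial of degree at most two, including the constants. By (2), $L_{P,h}=L_{P',h}$.

This example combines two classical ideas. The function $z^{-n}$ is the standard obstruction to support theorems for the Radon transform [6], and the exterior of an ellipse is a null quadrature domain [11].

## 5 Conclusion and perspectives

The covariance matrices were introduced in [1] to describe shapes with fewer pieces. They also make the trimmed log-likelihood a complete description of a non-collinear distribution at $h=1/2$. Under finite moments, the only ambiguities at other levels are the two in Definition 3.

Some questions remain open. Corollary 8 comes from compactness and gives no bound on $m$ or $\delta$. Example 14 shows that such bounds must deteriorate near collinear distributions. We have not classified the collinear case, nor the heavy-tailed case for $h>1/2$. Finally, our proof establishes uniqueness but does not provide a reconstruction algorithm.

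## References

[1] C. Brécheteau. "Robust shape inference from a sparse approximation of the Gaussian trimmed loglikelihood". Preprint hal-01947424, 2018.

[2] C. Brécheteau. "The DTM-signature for a geometric comparison of metric-measure spaces from samples". arXiv:1702.02838, 2017.

[3] C. Brécheteau. "Robust anisotropic power-functions-based filtrations for clustering". In: *Symposium on Computational Geometry*, LIPIcs 164 (2020), 23:1–23:15.

[4] F. Chazal, D. Cohen-Steiner and Q. Mérigot. "Geometric inference for probability measures". In: *Foundations of Computational Mathematics* 11 (2011), pp. 733–751.

[5] D. H. Díaz Martínez, F. Mémoli and W. Mio. "The shape of data and probability measures". arXiv:1509.04632, 2015.

[6] S. Helgason. *The Radon Transform*. 2nd ed. Birkhäuser, 1999.

[7] H. Huang, B. A. Slomka and E. M. Werner. "Ulam floating body". arXiv:1803.08224, 2018.

[8] G. Koshevoy and K. Mosler. "Zonoid trimming for multivariate distributions". In: *Annals of Statistics* 25 (1997), pp. 1998–2017.

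[9] S. Nagy. "Halfspace depth does not characterize probability distributions". In: *Statistical Papers* 62 (2021), pp. 1135–1139.

[10] N. Neykov and P. Neytchev. "A robust alternative of the maximum likelihood estimators". In: *COMPSTAT 1990, Short Communications*, pp. 99–100.

[11] M. Sakai. "Null quadrature domains". In: *Journal d'Analyse Mathématique* 40 (1981), pp. 144–154.

[12] J. W. Tukey. "Mathematics and the picturing of data". In: *Proceedings of the International Congress of Mathematicians (Vancouver, 1974)*, vol. 2, pp. 523–531.

## A Proof of Proposition 9

A convex function $G$ is a *ridge function with direction $u$* if it is the sum of an affine function and a function of $\langle u,x\rangle$. Equivalently, $(D^2G)v=0$ for all $v\perp u$. In that case $Z(G)$ is a union of hyperplanes orthogonal to $u$. Affine functions are ridge functions with every direction.

**Lemma 17.** *If $P$ is not carried by a line, then $F$ is not a ridge function.*

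*Proof.* Suppose that $F$ is a ridge function with direction $u$, and let $v\perp u$. The function $s\mapsto F(sv)$ is affine. By (3), it dominates $s\mapsto s\,\nu\langle v,y\rangle-\frac12\nu|y|^2$ for every compactly supported $\nu\in\mathcal S_h(P)$. The slopes must agree, so $\nu\langle v,y\rangle$ does not depend on $\nu$.

Let $B$ be a ball with $P(B)>h$. Take $\nu=(h/P(B)+\varepsilon\varphi)P|_B$, where $\varphi$ is bounded, $P(\varphi\mathbb 1_B)=0$ and $\varepsilon$ is small. We get $P(\varphi\langle v,y\rangle\mathbb 1_B)=0$ for all such $\varphi$. So $\langle v,y\rangle$ is $P$-almost everywhere constant on $B$. This holds for all large $B$ and all $v\perp u$, so $P$ is carried by a line. □

**Lemma 18.** *Let $G$ be convex and not a ridge function. Suppose that $G$ equals an affine function $\ell$ near $x$. Then $Z(G)\cap\{G=\ell\}$ contains a connected set $\Gamma$ such that $x$ lies on a segment joining two points of $\Gamma$.*

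*Proof.* Since $G\ge\ell$, the set $C=\{G=\ell\}$ is closed and convex, and $x$ is in its interior. A non-negative function that is affine near one of its zeros vanishes near that zero. Hence $\partial C\subset Z(G)$.

The set $C$ contains no hyperplane. Otherwise the convex function $G-\ell$ would be constant on every parallel hyperplane, and $G$ would be a ridge function. In particular $C\ne\mathbb R^d$, so some non-zero linear form $\langle e,\cdot\rangle$ is bounded above on $C$.

Every ray from $x$ whose direction $u$ satisfies $\langle e,u\rangle>0$ leaves $C$. Since $x+e^\perp\not\subset C$, so does the ray in some unit direction $v\perp e$. As $C$ is closed, so do the rays whose directions lie in a small cap around $v$.

The union of this cap and the open hemisphere is connected, and it contains two opposite directions. The exit point of a ray depends continuously on its direction, by continuity of the gauge of $C-x$. Let $\Gamma$ be the set of these exit points. □

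For piecewise affine functions, the next lemma is a familiar property of intersections of tropical hypersurfaces.

**Lemma 19.** *Let $G_1$ and $G_2$ be non-affine convex functions on $\mathbb R^d$ with $Z(G_1)\cap Z(G_2)=\emptyset$. Then they are ridge functions with the same direction.*

*Proof.* Suppose that $G_1$ is not a ridge function. Pick $x\in Z(G_2)$ and apply Lemma 18 to $G_1$ at $x$. The connected set $\Gamma$ misses $Z(G_2)$, so $G_2$ equals a single affine function $\ell_2$ near $\Gamma$. The set $\{G_2=\ell_2\}$ is convex, so it contains a neighbourhood of $x$. This contradicts $x\in Z(G_2)$.

So $G_1$ is a ridge function, and by symmetry so is $G_2$. The sets $Z(G_1)$ and $Z(G_2)$ are disjoint non-empty unions of hyperplanes. These hyperplanes must be parallel. □

We now prove Proposition 9. Apply Lemma 1 to $P$ with radius $r$ and to $P'$ with radius $r'$. Put
$$
w=t'-t=\tfrac12(r'^2-r^2),\qquad z_i(x)=\nu_x'(y_ig_x')-\nu_x(y_ig_x).
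$$
These functions are locally Lipschitz. Since $b=b'$ and $S=S'$, equation (4) gives
$$
\nabla z_i=b_i\nabla w\quad\text{a.e.} \tag{7}
$$

We claim that, *for every smooth function $\chi\ge0$ on $\mathbb R$, the measure $\chi(w)D^2F$ is the Hessian of a convex function $F_\chi$.*

The $i$-th row of $D^2F$ is the measure $\nabla b_i$. The product rule for a locally Lipschitz function and a function of locally bounded variation, together with (7), gives
$$
\chi(w)\nabla b_i=\nabla\big(\chi(w)b_i\big)-\dot\chi(w)\nabla z_i ,
$$
where $\dot\chi$ is the derivative of $\chi$. For locally Lipschitz functions $\alpha$ and $\beta$, mollification gives the distributional identity
$$
\partial_j(\alpha\,\partial_k\beta)-\partial_k(\alpha\,\partial_j\beta)=\partial_j\alpha\,\partial_k\beta-\partial_k\alpha\,\partial_j\beta .
$$
Take $\alpha=\dot\chi(w)$ and $\beta=z_i$. Both gradients are almost everywhere multiples of $\nabla w$, so the right-hand side vanishes.

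Each row of $\chi(w)D^2F$ is therefore curl-free, and so it is the gradient of a distribution $v_i$. The matrix is symmetric, so $(v_1,\dots,v_d)$ is itself a gradient. Finally, a distribution with positive semidefinite Hessian is a convex function. This proves the claim.

Suppose now that $\eta=|w(x_1)-w(x_2)|>0$ for some $x_1,x_2\in Z(F)$. Take a locally finite smooth partition of unity $(\chi_j)$ on $\mathbb R$ whose supports have diameter less than $\eta/3$. Number it so that $\chi_1(w(x_1))>0$ and $\chi_2(w(x_2))>0$. Since $w$ is continuous, $F_{\chi_1}$ and $F_{\chi_2}$ are not affine, and
$$
Z(F_{\chi_j})\subset w^{-1}(\operatorname{supp}\chi_j)\quad\text{for every }j.
$$
By Lemma 19, $F_{\chi_1}$ and $F_{\chi_2}$ are ridge functions with a common direction $u$.

The support of each $\chi_j$ misses that of $\chi_1$ or that of $\chi_2$. By Lemma 19 again, every $F_{\chi_j}$ is a ridge function with direction $u$. Since $D^2F=\sum_jD^2F_{\chi_j}$, the same is true of $F$. This contradicts Lemma 17. □

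## B Proof of Theorem 10

There is no heavy atom, so $r$ is positive. For $y\in\mathbb R^d$, consider the vector field
$$
V_y(x)=\frac{x-y}{\max(r(x),|x-y|)^d}.
$$
On each compact set it is bounded and Lipschitz, uniformly in $y$.

Where $|x-y|\ge r(x)$, this field equals $(x-y)/|x-y|^d$, which has zero divergence. Where $|x-y|\le r(x)$, it equals $r^{-d}(x-y)$, whose divergence is
$$
d\,r^{-d}+\langle\nabla(r^{-d}),x-y\rangle .
$$
Two Lipschitz maps have the same derivative almost everywhere on the set where they agree. So the last expression vanishes for almost every $x$ with $|x-y|=r(x)$. By Fubini's theorem and (2), the field $V=\int V_y\,P(\mathrm dy)$ satisfies
$$
\operatorname{div}V=dh\,r^{-d}+\langle\nabla(r^{-d}),hx-b\rangle=\operatorname{div}\big(r^{-d}(hx-b)\big)+r^{-d}\Delta F .
$$
The second equality uses the product rule and $\operatorname{div}b=\Delta F$.

The contribution of $\nu_x$ to $V(x)$ is exactly $r^{-d}(hx-b)$. Therefore, in the sense of distributions,
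$$
r^{-d}\Delta F=\operatorname{div}N,\qquad N(x)=\int\frac{x-y}{|x-y|^d}\,(P-\nu_x)(\mathrm dy). \tag{8}
$$

We compute the flux of $N$ at infinity. Choose $R_0$ with $P(\bar B(0,R_0))>1-h$. The ball $\bar B(x,r(x))$ meets $\bar B(0,R_0)$, so $r(x)\ge|x|-R_0$. Outside $B(x,r(x))$, the quantity
$$
|x|^{d-2}\,\frac{\langle x,x-y\rangle}{|x-y|^d}
$$
is bounded in absolute value by $(|x|/r(x))^{d-1}$. As $|x|\to\infty$, it tends to $1$ uniformly for $y$ in compact sets. The measures $P-\nu_x$ have mass $1-h$ and are dominated by $P$. Hence
$$
|x|^{d-1}\big\langle N(x),x/|x|\big\rangle\longrightarrow1-h\qquad(|x|\to\infty).
$$

Let $\zeta$ be smooth and non-increasing, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Test (8) against $\zeta(|x|/R)$ and let $R\to\infty$. The left-hand side tends to $\int r^{-d}\Delta F$ by monotone convergence. In polar coordinates, the right-hand side tends to $(1-h)\sigma_d$. □

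## C Proof of Proposition 11

By Proposition 9, $r'^2=r^2+c$ on $Z(F)$ for some constant $c$. We first show that $c=0$. Recall that $F=F'$ and that the heavy atoms of $P$ and $P'$ are the same.

Suppose that there is no heavy atom. The measure $\Delta F$ is carried by $Z(F)$, so Theorem 10 gives
$$
\int(r^2+c)^{-d/2}\,\Delta F=\int r^{-d}\,\Delta F\in(0,\infty).
$$
Strict monotonicity in $c$ forces $c=0$.

Suppose that $a$ is a heavy atom. Put $\ell_a(x)=h(\langle x,a\rangle-\frac12|a|^2)$, so that $F\ge\ell_a$. At each point of $C_a=\{F=\ell_a\}$, the measure $h\delta_a$ is a trimming for both distributions. By (2), $r(x)=r'(x)=|x-a|$ there. The closed set $C_a$ contains $a$, and it is not the whole space by Lemma 17. So it has a boundary point, which belongs to $Z(F)$ as in the proof of Lemma 18. Again $c=0$.

It remains to treat a point $x\notin Z(F)$. Let $\ell$ be the affine function equal to $F$ near $x$. By Lemmas 17 and 18,
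$$
x=\alpha x_1+(1-\alpha)x_2,\qquad\text{with }\alpha\in[0,1]\text{ and }x_1,x_2\in Z(F)\cap\{F=\ell\}.
$$
In (3), the affine function associated with $\nu_x$ lies below $F$ and touches it at $x$, so it equals $\ell$. Hence $\nu_x$ is also a trimming at $x_1$ and at $x_2$. The same holds for $\nu_x'$.

Put $g_i=r(x_i)^2-|x_i-\cdot|^2$. By (2), $g_i\ge0$ almost everywhere for $\nu_x$, and $g_i\le0$ almost everywhere for $P-\nu_x$. Since $r(x_i)=r'(x_i)$, the same inequalities hold for $\nu_x'$ and $P'-\nu_x'$. They pass to the combination $\alpha g_1+(1-\alpha)g_2$, which has the form $s-|x-\cdot|^2$. It follows that $s\ge0$ and that $\sqrt s$ is an $h$-radius at $x$ for both distributions. □

## D Proof of Proposition 12

The two intervals of $h$-radii intersect at every point. So $R=\max(r,r')$ is a common $h$-radius, and it is 1-Lipschitz. We use it in Lemma 1 for both distributions, which now share the functions $t$ and $g_x$. Put $\rho_x=\nu_x'-\nu_x$.

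**The measure $\rho_x$ does not depend on $x$.** We show by induction on the degree that $\rho_x(f)$ is almost everywhere constant, for every polynomial $f$. In degree at most two it vanishes, by assumption.

Assume the claim up to degree $n\ge2$. Let $\deg f\le n$, and let $c_f$ be the constant value of $\rho_x(f)$. By (4),
$$
\rho_x(fy)=\nabla\big[\rho_x(fg_x)-c_f\,t(x)\big]=\nabla\Big[\langle x,\rho_x(fy)\rangle-\tfrac12\rho_x(f|y|^2)\Big] \tag{9}
$$
in the sense of distributions. In particular, the left-hand side is curl-free:
$$
\partial_i\,\rho_x(fy_j)=\partial_j\,\rho_x(fy_i)\qquad(\deg f\le n). \tag{10}
$$
If $\deg f\le n-1$, the vector $\rho_x(fy)$ is constant. Then (9) shows that
$$
\rho_x(f|y|^2)\ \text{ is a.e. constant}\qquad(\deg f\le n-1). \tag{11}
$$

For $d=1$, (11) completes the induction, with no moment assumption. For $d\ge2$, write a monomial of degree $n+1$ as $fy_jy_k$, with $\deg f=n-1$. Using (10) twice and then (11),
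$$
\Delta\,\rho_x(fy_jy_k)=\sum_i\partial_i\partial_k\,\rho_x(fy_jy_i)=\partial_j\partial_k\,\rho_x(f|y|^2)=0 .
$$
The function $x\mapsto\rho_x(fy_jy_k)$ is bounded by $(P+P')|y|^{n+1}$. By Weyl's lemma and Liouville's theorem, it is almost everywhere constant. This completes the induction.

Each $\rho_x$ has compact support, so it is determined by its moments. Hence there are a signed measure $\rho$ and a set $X$ of full Lebesgue measure such that $\rho_x=\rho$ for all $x\in X$. The measure $\rho$ annihilates the polynomials of degree at most two.

**Comparison with $P'-P$.** Let $x\in X$. By (2), $\rho$ is carried by $\bar B(x,R(x))$, and it equals $P'-P$ on $B(x,R(x))$. Since $X$ is dense, these open balls cover $\{R>0\}$. So $P'-P=\rho$ outside the finite set of heavy atoms.

Suppose that there is a heavy atom $a$. Letting $x\to a$ in $X$ shows that $\rho$ is carried by $\{a\}$. Its total mass is zero, so $\rho=0$. Then $P'-P$ is carried by the common heavy atoms, which is (a).

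Suppose that there is no heavy atom. Then $P'-P=\rho$, which gives the moment condition in (b). For $x\in X$, it also gives $P-\nu_x=P'-\nu_x'$. This is a sub-measure of $P\wedge P'$ of mass $1-h$, carried by the complement of $B(x,R(x))$. Every $y_0\in K$ lies in $\bar B(x,R(x))$, so
$$
(P\wedge P')\{y:|y-x|\ge|y_0-x|\}\ge1-h\qquad(x\in X).
$$
Given a unit vector $u$, take $x_n\in X$ with $|x_n|\to\infty$ and $x_n/|x_n|\to-u$. A point $y$ that belongs to infinitely many of the corresponding sets satisfies $\langle u,y-y_0\rangle\ge0$. By the reverse Fatou lemma, this half-space has $(P\wedge P')$-mass at least $1-h$. This proves (b). □

## E Proof of Theorem 5

Section 3.3 shows that (a) is sufficient. For the converse, assume that $L_{P,h}=L_{P',h}$ on $\Theta$. Lemma 2 and Proposition 11 use no moment assumption.

Fix a unit vector $u$, and let $\pi$ be the orthogonal projection onto $\mathbb Ru$. For $\varepsilon\ge0$, let $P_\varepsilon$ and $P_\varepsilon'$ be the images of $P$ and $P'$ under $\pi+\varepsilon I_d$. For $\varepsilon>0$ this map is invertible. So $P_\varepsilon$ and $P'_\varepsilon$ have the same TLM, and $P_\varepsilon$ is not carried by a line. At each $x\in\mathbb Ru$, they therefore have the same DTM and a common $h$-radius $r_\varepsilon$.

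As $\varepsilon\to0$, these distributions converge weakly to $P_0$ and $P_0'$. By tightness, the radii $r_\varepsilon$ stay bounded. By the portmanteau theorem, any limit point is a common $h$-radius of $P_0$ and $P_0'$ at $x$. Along the corresponding subsequence, we can pass to the limit in
$$
h\,\mathrm d^2_{P_\varepsilon,h}(x)=h\,r_\varepsilon^2-P_\varepsilon\big(r_\varepsilon^2-|y-x|^2\big)_+ ,
$$
and in the same formula for $P'_\varepsilon$. So $P_0$ and $P_0'$ have the same DTM on the line.

In dimension one, (5) shows that they then have the same local moments. By Proposition 12 they are $h$-equivalent. Since $h\le1/2$, (6) shows that they satisfy (a).

Let $\Lambda=P+P'$. By Fubini's theorem, almost every $u$ satisfies
$$
(\Lambda\otimes\Lambda)\{(y,y'):y\ne y',\ \langle u,y-y'\rangle=0\}=0 .
$$
For such $u$, the restriction of $\Lambda$ to any hyperplane orthogonal to $u$ is carried by at most one point.

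Let $A$ be the finite set of common heavy atoms of $P$ and $P'$. The common heavy atoms of $P_0$ and $P'_0$ are then the projections of the points of $A$, with unchanged masses. So condition (a) for $P_0$ and $P'_0$ says that the signed measure $(P'-P)|_{\mathbb R^d\setminus A}$ has zero image under $\pi$.

The Fourier transform of this measure thus vanishes on almost every line through the origin. By continuity it vanishes everywhere, so $P'-P$ is carried by $A$. This is (a). For $h=1/2$, (6) then gives $P=P'$. □
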